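# Corralling Stochastic Bandit Algorithms without Negative Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Arora, Marinov and Mohri on corralling stochastic bandit algorithms. It bounds the regret of a Tsallis-INF master by a constant times the regret of the best base algorithm, plus gap-dependent terms. The original proof extracts negative regret from step-size increases to pay for the periods in which the best algorithm is starved of feedback. We give a short, self-contained proof that uses no negative regret: one potential function and Markov's inequality show that such periods are rare. The proof also shows that the step-size increases can be omitted.

## 1 Introduction

A *corralling* algorithm, or master, is given several bandit algorithms. In each round it selects one of them and plays the arm that this algorithm proposes. The difficulty is circular: the best base algorithm learns slowly if it is rarely selected, and it is rarely selected if it learns slowly.

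Arora, Marinov and Mohri (2021), henceforth AMM, consider stochastic environments in which exactly one base algorithm holds the best arm. Their Theorem 5.2 shows that the master loses only a constant factor relative to that algorithm, plus one term for each competitor. For standard base algorithms these terms are polylogarithmic in the horizon. This note gives a simpler proof of that theorem.

**Related work.** Agarwal et al. (2017) introduced the corralling framework and the stability condition used below. They broke the circle by raising the step size of a starved algorithm, which creates negative regret. AMM combine this device with the self-bounding analysis of Tsallis-INF by Zimmert and Seldin (2021). Their proof, the only one of the theorem that we know, takes eight lemmas and an intermediate theorem. It analyzes follow-the-regularized-leader (FTRL) steps and mirror descent steps separately and joins them by convex duality.

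Foster et al. (2020) and Dann et al. (2023) obtain negative regret for other masters by adding a bias to the losses. Cutkosky et al. (2020) prove a gap-dependent bound for a UCB master, but that bound assumes a high-probability guarantee for the best base algorithm.

Several of our ingredients are known:

- Lee and Orabona (2025) analyze Tsallis-INF without conjugates.
- Our one-step estimate is a variant of the usual stability bound. Its square-root form with centered losses also appears in arXiv:2612.50118, Appendix C.2.
- Ito et al. (2025) use the Bregman divergence left over in the Tsallis-INF regret bound to prove last-iterate convergence; see also Zhan et al. (2025). This divergence is our potential.

**Contributions.** We evaluate the potential at the moment the best algorithm becomes starved. This bounds the probability of starvation in terms of that algorithm's own regret, and the circle becomes a linear inequality with coefficient below one. Step-size increases can only lower the potential, so they take one line of the proof and may also be left out of the algorithm. Section 3 states the result, and Appendix A proves it without using any external result.

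## 2 Preliminaries

There are $K\ge2$ base algorithms $\mathcal A_1,\dots,\mathcal A_K$ and $T\ge16$ rounds. The losses of the arms lie in $[0,1]$ and are i.i.d. across rounds. The *gap* of an arm is its mean loss minus the smallest mean loss of any arm. Algorithm $\mathcal A_{i^*}$ holds an arm of gap zero. For $i\ne i^*$, the smallest gap among the arms of $\mathcal A_i$ is $\Delta_i\in(0,1]$. The regret $\mathbb E[R(T)]$ of the master is the expected sum of the gaps of the arms played.

**Notation.** In subscripts we shorten $i^*$ to $*$. Let $\Delta^{K-1}$ be the probability simplex and $u=\mathrm e_*$ its vertex at $i^*$. Logarithms are natural unless a base is shown.

Let $\bar R_i(n)$ be an upper bound on the expected regret $\mathbb E[R_i(n)]$ of $\mathcal A_i$ run alone for $n$ rounds. Set
$$r(n)=\mathbb E[R_{i^*}(n)],\qquad C=\max_{n\le T}\bar R_*(n)/\sqrt n .$$
Thus $r$ is nondecreasing and $r(n)\le C\sqrt n$.

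We write $\mathbb E_t$ for expectation given the history before round $t$. Let $\delta_{t,i}\in[0,1]$ be the conditional expected gap of the arm that $\mathcal A_i$ proposes in round $t$. Then $\delta_{t,i}\ge\Delta_i$ for $i\ne i^*$.

## 3 Corralling with Tsallis-INF

Base algorithms receive importance-weighted feedback. A copy of $\mathcal A_i$ *tuned to $\rho$* proposes an arm in each round and is selected with a probability $p\ge1/\rho$, which may depend on the past. It receives the loss divided by $p$ if selected, and zero otherwise. Its regret is the sum of the gaps of all its proposals, selected or not. As in AMM, we assume stability with exponent $1/2$.

**Definition 3.1.** Algorithm $\mathcal A_*$ is *stable* if a copy tuned to $\rho$ has expected regret at most $\sqrt\rho\,r(n)$ over its first $n$ rounds, for every $n\le T$. It is *stable at stopping times* if the bound $\sqrt\rho\,\mathbb E[r(N)]$ holds over its first $N$ rounds, for every stopping time $N\le T$.

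Gaps are nonnegative, so the first bound also applies to a copy that is stopped adaptively after at most $n$ rounds.

### 3.1 Algorithm and main result

The master uses the regularizer
$$\Psi_t(w)=-\sum_{i=1}^K\frac{2}{\eta_{t,i}}\big(2\sqrt{w_i}-w_i\big).$$
We write $\tilde\Psi_t$ for the same function with step sizes $\tilde\eta_{t,i}$. The inputs are parameters $\eta_i$, denoted $\eta_{1,i}$ in AMM. Let $\epsilon=1/(KT)$.

> **Algorithm 1.** Play each base algorithm $\lceil\log T\rceil+1$ times. Let $t_1$ be the next round, let $L_{t_1}\in\mathbb R^K$ hold the total losses so far, and set $\eta_{t_1,i}=\eta_i/\sqrt{t_1}$. Let $w_{t_1}$ minimize $\langle L_{t_1},w\rangle+\Psi_{t_1}(w)$ over $\Delta^{K-1}$.
>
> For $t=t_1,\dots,T$:
>
> 1. *Play.* Draw $i_t$ from $p_t=(1-\epsilon)w_t+(\epsilon/K)\mathbf 1$. Play the arm proposed by $\mathcal A_{i_t}$ and observe its loss $\ell_t$. Set $\hat\ell_t=(\ell_t/p_{t,i_t})\,\mathrm e_{i_t}$ and send $\hat\ell_{t,i}$ to $\mathcal A_i$.
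> 2. *Update.* Choose $\tilde\eta_{t+1,i}\le\eta_{t,i}$. Let $w_{t+1}$ minimize $\langle L_t+\hat\ell_t,w\rangle+\tilde\Psi_{t+1}(w)$ over $\Delta^{K-1}$.
> 3. *Optionally raise step sizes.* Choose $\eta_{t+1,i}\ge\tilde\eta_{t+1,i}$. Set $L_{t+1}=L_t+\hat\ell_t+\nabla(\tilde\Psi_{t+1}-\Psi_{t+1})(w_{t+1})$, so that $w_{t+1}$ also minimizes $\langle L_{t+1},w\rangle+\Psi_{t+1}(w)$.

The step sizes may depend on the past in any way, provided that
$$\frac1{\tilde\eta_{t+1,i}}-\frac1{\eta_{t,i}}\le\frac{5}{2\eta_i\sqrt{t+1}},\qquad \eta_{t,i}\le\frac{9\eta_i}{\sqrt t}.\tag{1}$$

**Restarts.** Epochs begin at fixed rounds $t_1<t_2<\cdots$ with $2t_k\le t_{k+1}\le3t_k$, as happens when each epoch is twice as long as the previous one. There are at most $\log_2T$ epochs.

Let $\rho_j=36\cdot2^j$ for $j\ge0$. The *level* of $\mathcal A_i$ in round $t$ is the least $j$ such that $w_{s,i}>1/\rho_j$ in all rounds $s\le t$ of the current epoch. The level is $0$ during the warm-up. At level $j$ we use a copy of $\mathcal A_i$ tuned to $\rho_j/(1-\epsilon)$. A fresh copy is started for each positive level visited in each epoch. A level-0 copy keeps running, across epochs, while the level stays at $0$.

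**Relation to the algorithm of AMM.** Their Algorithm 2 multiplies each step size by $\beta=e^{1/\log^2T}$ at most $\log_2^2T$ times, and $\beta^{\log_2^2T}<9$. Both bounds in (1) are used in their analysis. Their mirror descent steps are the case $\tilde\eta_{t+1,i}=\eta_{t,i}$ of step 2, by identity (2) below. Their master is therefore an instance of Algorithm 1. So is Tsallis-INF with $\eta_{t,i}=\eta_i/\sqrt t$ and no increases.

Three points need to be made explicit.

- Where their pseudocode and their analysis differ, we follow the analysis. Step sizes decay as $\eta_i/\sqrt t$, every copy is tuned to a currently valid $\rho$, and levels are reset at each epoch.
- We take $\eta_i\le1/4$, the cap on step sizes in their Lemma D.3. Some cap is necessary: single-arm algorithms have $\bar R_i=0$, and letting $\eta_i\to\infty$ would make the bound vanish.
- Their proof charges all level-0 rounds together a constant times $r(T)$. A fixed-horizon bound does not directly give this when several copies of random lifetimes share those rounds. Cases (a) and (b) below are two ways to make this step precise, and we prove both.

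**Theorem 3.2** (AMM, Theorem 5.2). *Suppose that for all $i$,*
$$\eta_i\le\frac14\qquad\text{and}\qquad \eta_i\le\min_{t\le T}\frac{\big(1-e^{-1/\log^2T}\big)\sqrt t}{50\,\bar R_i(t)} .$$
*Suppose also that one of the following holds:*

*(a) $\mathcal A_*$ is stable, and a return to level $0$ resumes the earlier level-0 copy;*

*(b) $\mathcal A_*$ is stable at stopping times, and a return to level $0$ starts a fresh copy.*

*Then, for every schedule satisfying (1), Algorithm 1 has regret*
$$\mathbb E[R(T)]=O\Bigg(\sum_{i\ne i^*}\frac{\log T}{\eta_i^2\Delta_i}+\mathbb E[R_{i^*}(T)]\Bigg),$$
*where the implied constant is absolute.*

For example, suppose $\mathcal A_i$ has $k_i$ arms and $\bar R_i(t)$ is of order $\sqrt{k_it\log T}$. The largest admissible $\eta_i$ then give regret $O\big(\sum_{i\ne i^*}k_i\log^5T/\Delta_i+\mathbb E[R_{i^*}(T)]\big)$.

To see why the theorem holds, let $G$ be the expected regret of all the proposals of $\mathcal A_*$, and let $B$ be the gap-dependent term. The weight of $\mathcal A_*$ falls to $1/\rho$ after round $t$ with probability $O\big(\eta_*(B+G)/\sqrt{\rho t}\big)$. The resulting restart costs $O(C\sqrt{\rho t})$. The factors $\sqrt{\rho t}$ cancel, and only $O(\log^2T)$ pairs of epoch and level matter. Hence
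$$G\le O\big(r(T)\big)+O\big(\eta_*C\log^2T\big)\,(B+G).$$
The hypothesis on $\eta_*$ makes the last coefficient smaller than one.

## 4 Conclusion

In a stochastic environment, Tsallis-INF with small step sizes already protects the best base algorithm from starvation well enough for corralling. Our argument uses the nonnegativity of gaps, so it does not address the separate adversarial bound of AMM (their Theorem 5.3).

## References

- A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire (2017). Corralling a band of bandit algorithms. COLT. arXiv:1612.06246.
- R. Arora, T. V. Marinov and M. Mohri (2021). Corralling stochastic bandit algorithms. AISTATS. arXiv:2006.09255.
- A. Cutkosky, A. Das and M. Purohit (2020). Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- C. Dann, C.-Y. Wei and J. Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739.
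- D. J. Foster, C. Gentile, M. Mohri and J. Zimmert (2020). Adapting to misspecification in contextual bandits. NeurIPS. arXiv:2107.05745.
- S. Ito, H. Luo, T. Tsuchiya and Y. Wu (2025). Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei and H. Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS. arXiv:2305.17380.
- W.-C. Lee and F. Orabona (2025). A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211.
- J. Zhan, Y. Han and Z. Zhang (2025). Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819.
- J. Zimmert and Y. Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR. arXiv:1807.07623.
- Asymptotically optimal Gaussian bandits with adaptive corruption. Preprint, arXiv:2612.50118.

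## A Proof of Theorem 3.2

Define
$$S=\sum_{i\ne i^*}\frac1{\eta_i^2\Delta_i},\qquad P_t=\sum_{i\ne i^*}\frac{\sqrt{w_{t,i}}}{\eta_i\sqrt t},\qquad G=\mathbb E\sum_{t=t_1}^T\delta_{t,*}\le T.$$
Since $S\ge K-1$, we have $t_1=O(S\log T)$, so we may assume $t_1\le T$. Since $t_1\ge9$ and $\eta_i\le1/4$, condition (1) gives $\eta_{t,i}\le9/(4\sqrt t)\le1$.

### A.1 The potential function

Let
$$F_t(v)=\langle L_t,u-v\rangle+\sum_i\frac2{\eta_{t,i}}\big(2\sqrt{v_i}-v_i-u_i\big),\qquad V_t=F_t(w_t).$$
The point $w_t$ maximizes $F_t$ over the simplex. All its coordinates are positive, because the square root has infinite slope at zero. Hence $\langle\nabla F_t(w_t),v-w_t\rangle=0$ for $v\in\Delta^{K-1}$. The identity $2z-2x-(z^2-x^2)/x=-(z-x)^2/x$ then gives
$$V_t-F_t(v)=D_t(v):=\sum_i\frac{2\big(\sqrt{v_i}-\sqrt{w_{t,i}}\big)^2}{\eta_{t,i}\sqrt{w_{t,i}}}.\tag{2}$$
Here $D_t(v)$ is the Bregman divergence of $\Psi_t$ between $v$ and $w_t$. Since $F_t(u)=0$, we have $V_t=D_t(u)\ge0$.

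**Lemma A.1.** *There is a number $B=O(S\log T)$ such that, for every random round $\tau\in[t_1,T+1]$ with $\{\tau\le t\}$ determined before round $t$,*
$$\mathbb E\Big[V_\tau+\frac12\sum_{t=t_1}^{\tau-1}\langle w_t,\delta_t\rangle\Big]\le B+G .$$

*Proof.* Fix $t$ and write $x_i=\sqrt{w_{t,i}}$ and $z_i=\sqrt{w_{t+1,i}}$. Step 3 raises step sizes and keeps $w_{t+1}$ fixed. By the formula $V=D(u)$, it can only lower the potential. So $V_{t+1}$ is at most the potential after step 2:
$$V_{t+1}\le F_t(w_{t+1})+\langle\hat\ell_t,u-w_{t+1}\rangle+\sum_i\Big(\frac2{\tilde\eta_{t+1,i}}-\frac2{\eta_{t,i}}\Big)\big(2z_i-z_i^2-u_i\big).$$
In the last sum, the term $i^*$ is nonpositive, and by (1) the others total at most $10P_{t+1}$.

Let $g=\hat\ell_t-\ell_t\mathbf 1$. Using (2) and $\langle\mathbf 1,w_t-w_{t+1}\rangle=0$, we obtain
$$V_{t+1}-V_t\le\langle\hat\ell_t,u-w_t\rangle+10P_{t+1}+\Big[\langle g,w_t-w_{t+1}\rangle-D_t(w_{t+1})\Big].$$
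With $d_i=x_i-z_i$, coordinate $i$ contributes to the bracket
$$2g_ix_id_i-\Big(g_i+\frac2{\eta_{t,i}x_i}\Big)d_i^2\;\le\;2g_ix_id_i-\frac{d_i^2}{\eta_{t,i}x_i}\;\le\;\eta_{t,i}x_i^3g_i^2 .$$
The first inequality holds because $g_i\ge-1$ and $\eta_{t,i}x_i\le1$. The second follows by completing the square.

Next, $g_i=\ell_t(\mathbf 1\{i_t=i\}/p_{t,i}-1)$, so
$$\mathbb E_t[g_i^2]\le\frac1{p_{t,i}}-1\le\frac{1+2\epsilon}{x_i^2}-1 .$$
Since $1-x_*^2\le\sum_{i\ne i^*}x_i$, the bracket has conditional expectation at most
$$\sum_i\eta_{t,i}x_i(1-x_i^2+2\epsilon)\le\frac9{2\sqrt t}\sum_{i\ne i^*}x_i+\frac2T\le2P_t+\frac2T .$$
The estimate $\hat\ell_t$ is unbiased, and therefore
$$\mathbb E_t[V_{t+1}]-V_t\le\delta_{t,*}-\langle w_t,\delta_t\rangle+2P_t+10\,\mathbb E_t[P_{t+1}]+\frac2T .$$

Multiply by $\mathbf 1\{t<\tau\}$, sum over $t$ and take expectations. As $\delta_{t,*}\ge0$ and $P_\tau\le S$, this gives
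$$\mathbb E\Big[V_\tau+\sum_{t=t_1}^{\tau-1}\big(\langle w_t,\delta_t\rangle-12P_t\big)\Big]\le\mathbb E[V_{t_1}]+G+10S+2 .$$
The AM–GM inequality and $\delta_{t,i}\ge\Delta_i$ give $12P_t\le\frac12\langle w_t,\delta_t\rangle+72S/t$. The definition of $F_{t_1}$ and the Cauchy–Schwarz inequality give $V_{t_1}\le t_1+4\sqrt{t_1S}$. The lemma follows with
$$B=t_1+4\sqrt{t_1S}+72S\log T+10S+2 .\qquad\square$$

### A.2 Bounding the regret

Put $M=B+G$. The warm-up costs at most $t_1$, and uniform mixing costs at most $\epsilon T\le1$. Lemma A.1 with $\tau=T+1$ therefore gives
$$\mathbb E[R(T)]\le t_1+1+2M.\tag{3}$$
It remains to bound $M$.

**Starvation is rare.** Let $\rho\ge36$. If $w_{t,*}\le1/\rho$, then the term $i^*$ of $D_t(u)$, together with (1), shows that
$$V_t\ge\frac{2(5/6)^2\sqrt\rho}{\eta_{t,*}}\ge\frac{\sqrt{\rho t}}{6.5\,\eta_*}.$$
Let $\tau$ be the first such round in epoch $k$, or $T+1$ if there is none. Lemma A.1 and Markov's inequality yield
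$$\mathbb P\big[w_{t,*}\le1/\rho\text{ for some $t$ in epoch }k\big]\le\frac{6.5\,\eta_*M}{\sqrt{\rho\,t_k}}.\tag{4}$$
We now split $G$ among the copies of $\mathcal A_*$, using $\epsilon\le1/9$ for the constants.

**Positive levels.** In epoch $k$, a copy of level $j\ge1$ is started only if $w_{t,*}\le1/\rho_{j-1}$ in some round of that epoch. By (4), this has probability at most $9.2\,\eta_*M/\sqrt{\rho_jt_k}$.

The copy is fresh and runs for at most $2t_k$ rounds. Conditionally on the history at its start, stability bounds its expected regret by $1.5\,C\sqrt{\rho_jt_k}$. Its regret is also trivially at most $2t_k$. The pair $(k,j)$ thus contributes to $G$ at most
$$\eta_*M\cdot\min\Big\{14\,C,\;19\sqrt{t_k/\rho_j}\Big\}.\tag{5}$$

**Level zero.** In case (a) there is a single level-0 copy, and it contributes at most $7r(T)$.

In case (b), stability at stopping times lets us charge $\sqrt{\rho_0/(1-\epsilon)}\;r(N)$ to each level-0 copy, where $N$ is its lifetime. A copy still running in round $T$ is charged at most $7r(T)$. At most one level-0 copy is discarded in epoch $k$, and only on the event in (4) with $\rho=\rho_0$. It has $N\le3t_k$, so it is charged at most $2C\sqrt{\rho_0t_k}$. Its expected charge is thus at most $14\,C\eta_*M$, which we count as the contribution of the pair $(k,0)$.

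**Summing.** There are at most $\frac32\log_2^2T$ pairs $(k,j)$ with $j\ge0$ and $\rho_j\le T^{3/2}$. The hypothesis on $\eta_*$ and the inequality $1-e^{-x}\le x$ give
$$\eta_*C\le\frac1{50\log^2T}\le\frac1{24\log_2^2T}.$$
These pairs therefore contribute at most $14\cdot\frac32\cdot\frac1{24}\,M=\frac78M$.

For the remaining pairs we use the second bound in (5) and sum two geometric series:
$$\sum_k\sqrt{t_k}\sum_{j:\,\rho_j>T^{3/2}}\rho_j^{-1/2}\le(2+\sqrt2)^2\,T^{1/2}\,T^{-3/4}\le12\,T^{-1/4}.$$
Altogether,
$$M=B+G\le B+7r(T)+\Big(\frac78+228\,\eta_*T^{-1/4}\Big)M .$$

Since $\eta_*\le1/4$, the coefficient of $M$ on the right is at most $15/16$ once $T$ exceeds an absolute constant $T_0$. (If $C\ge1/2$, then $T\ge400$ suffices.) As $M$ is finite, it follows that
$$M\le16B+112\,r(T),$$
and (3) gives $\mathbb E[R(T)]=O(S\log T+r(T))$. For $T\le T_0$, the regret is at most $T_0=O(S\log T)$. This proves the theorem. $\square$
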